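# A Lyapunov-Free Convergence Proof for Bilevel Alternating Gradient with Dual Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-loop gradient methods are popular for Bi-Level Optimization (BLO) because they never solve a subproblem accurately. Their analysis is delicate for the same reason, especially when the lower-level objective is merely convex. Liu, Liu, Yao, Zeng and Zhang obtained rates in this setting for Bilevel Alternating Gradient with Dual Correction (BAGDC) by balancing the three parts of a Lyapunov function. This paper gives a short proof that uses no such function. One expansion of the Lagrangian and one linear comparison show that BAGDC is gradient descent with a vanishing relative error and a negligible absolute error. The usual descent argument then yields both rates, at a common iterate and without smallness conditions on the upper-level and dual stepsize constants. It also yields the KKT guarantee with its logarithmic factor removed.

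## 1 Introduction

Bi-Level Optimization (BLO) minimizes an Upper-Level (UL) objective over the solutions of a Lower-Level (LL) problem. Hyperparameter selection and meta-learning are typical applications. Evaluating a hypergradient requires an LL solution and the solution of a linear system. Classical methods compute both in inner loops [4, 5], whereas single-loop methods take one step towards each per UL step [6, 7].

Bilevel Alternating Gradient with Dual Correction (BAGDC), due to Liu et al. [1], is a single-loop method that allows several LL minimizers. It mixes a vanishing multiple $\mu_k$ of the UL objective into the LL objective. The analysis in [1] rests on a Lyapunov function made of the objective value and two squared tracking errors. Its descent inequality has seven terms and requires coupled smallness conditions on the stepsizes. The later methods sl-BAMM [2] and Newton-based BAMM [3] reach better KKT rates with different iterations and stepsizes, again through Lyapunov functions.

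Other techniques are available when the LL objective is strongly convex. Suonperä and Valkonen [9] bound the inner and adjoint errors by the outer iterates near a solution, and Li et al. [10] apply the small-gain theorem when both levels are strongly convex. Closest to this paper, Zhou et al. [8] propagate a weighted sum of unsquared errors. They unroll the recursion and then square it, which bounds the hypergradient error by a discounted sum over all past hypergradients.

### 1.1 Motivation and Contributions

The obstacle is a feedback loop: tracking errors perturb the UL step, and the UL step moves the points being tracked. A Lyapunov function, or a sum over the past, controls this loop on average. *Can the tracking error be compared directly with the current hypergradient?*

It can. The tracking error contracts at rate $\mu_k^5$, while the hypergradient changes at the much slower rate $\mu_k^8$. Hence the error **minus** a suitable multiple of the hypergradient norm satisfies a homogeneous linear inequality. This settles the feedback before the objective value enters the proof.

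The contributions are as follows.

- We prove the main theorem of [1], its Theorem 3.1, with the same iteration, the same range of exponents and both rates. The entire proof is Section A. It has no Lyapunov function, no recursion for squared errors and no parameters to balance. All its sensitivity estimates come from one expansion, Eq. (8).
- The conclusion is stronger. The UL and dual stepsize constants are arbitrary, both rates hold at the same iterate, and the tracking error is controlled at every iterate.
- We also deduce the other two theorems of [1]. The KKT rate loses its logarithm, and every limit point is shown to be a KKT point.

Several ingredients are borrowed. Weighted unsquared errors appear in [8]. Freezing the multiplier in a Lagrangian is standard in sensitivity analysis [11]. The comparison adapts the classical ideas of time-scale separation [12] and of an attracting invariant cone [13]. The final descent step and the stopping argument for limit points follow the theory of gradient methods with errors [14]. To our knowledge, the pointwise comparison in Proposition 3.1, and its use in place of a Lyapunov function, are new for this problem.

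## 2 Bilevel Alternating Gradient with Dual Correction

The problem is
$$
\min_{x\in\mathbb R^n,\;y\in\mathbb R^m}F(x,y)\quad\text{s.t.}\quad y\in\arg\min f(x,\cdot).
$$

**Assumption 2.1.** $F$ and $f$ have Lipschitz gradients and Lipschitz Hessians, and $F$ is bounded below.

**Assumption 2.2.** For every $x$, the function $F(x,\cdot)$ is strongly convex with modulus $\sigma_F>0$, and $f(x,\cdot)$ is convex.

### 2.1 The Single-Level Form and the Iteration

By convexity, the constraint is equivalent to $\nabla_yf(x,y)=0$. With $z=(x,y)$, the Lagrangian of this single-level problem is $\mathcal L(z,v)=F(z)-v^\top\nabla_yf(z)$. We call $z$ a *KKT point* if $\nabla\mathcal L(z,v)=0$ for some $v$.

Fix $\lambda>0$ and define
$$
\psi_\mu=\mu\lambda F+(1-\mu)f,\qquad y^*_\mu(x)=\arg\min\psi_\mu(x,\cdot),\qquad \varphi_\mu(x)=F(x,y^*_\mu(x)).
$$
Write $\psi_k$ for $\psi_{\mu_k}$. From any $(x_0,y_0,v_0)$, BAGDC iterates
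$$
\begin{aligned}
y_{k+1}&=y_k-\beta_k\nabla_y\psi_k(x_k,y_k),\\
v_{k+1}&=v_k+\eta_k\big(\nabla_yF(x_k,y_{k+1})-\nabla^2_{yy}\psi_k(x_k,y_{k+1})v_k\big),\\
x_{k+1}&=x_k-\alpha_kd_k,\qquad d_k=\nabla_xF(x_k,y_{k+1})-\nabla^2_{xy}\psi_k(x_k,y_k)v_{k+1}.
\end{aligned}\tag{1}
$$
The schedule of [1] is
$$
\mu_k=\bar\mu(k+1)^{-p},\qquad \alpha_k=\bar\alpha\mu_k^{11},\qquad \beta_k=\bar\beta,\qquad \eta_k=\bar\eta\mu_k^4,\qquad 0<p<\tfrac1{11}.\tag{2}
$$
Here $0<\bar\beta\le1/L_{\psi_k}$ for all $k$, where $L_{\psi_k}$ is a Lipschitz constant of $\nabla_y\psi_k$ in $y$. We allow any $\bar\alpha,\bar\eta>0$ and any $\bar\mu\in(0,1/2]$.

The exact quantities at step $k$ are
$$
y_k^*=y^*_{\mu_k}(x_k),\qquad z_k^*=(x_k,y_k^*),\qquad v_k^*=[\nabla^2_{yy}\psi_k(z_k^*)]^{-1}\nabla_yF(z_k^*),
$$
$$
\varphi_k=F(z_k^*),\qquad g_k=\nabla\varphi_{\mu_k}(x_k).
$$

### 2.2 The Boundedness Hypothesis and a Counter-Example

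The formal standing hypotheses of [1] are deferred to a supplement that its arXiv version does not contain, so we state ours explicitly. The main text of [1] refers to [4, 5], where $\nabla_yF$ is globally bounded. A global bound is incompatible with Assumption 2.2, and we require it only along the run:
$$
\sup_k\|\nabla_yF(z_k^*)\|<\infty.\tag{B}
$$

The successor paper [2] uses Assumptions 2.1 and 2.2 together with one of three boundedness settings; see [3, Section 3.2]. Besides bounded $v_k$, these require bounded $(x_k,y_k)$, or (B), or bounded $v_k^*$. Each of them implies (B): the first by Lemma B.1 below, and the last by the definition of $v_k^*$.

Neither the lower bound on $F$ nor (B) can be omitted. For the lower bound, $F=x+y^2/2$ and $f=0$ give $g_k=1$ for all $k$. The next example, which is not used in the proofs, deals with (B).

**Example 1.** Let $s$ be a $C^\infty$ convex function that is constant on $(-\infty,-2]$ and satisfies $s(u)=u$ for $u\ge-1$. For $x\in\mathbb R^2$ and $y\in\mathbb R$, set $\lambda=1$, $w(x)=1+\|x\|^2$ and
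$$
F=\tfrac12y^2+s(x^{(1)}+y),\qquad f=w(x)\,s\big(-y/w(x)\big).
$$
The derivatives of $(w,y)\mapsto ws(-y/w)$ of order $j\ge1$ are $O(w^{1-j})$, and $\|\nabla w\|\le2\sqrt w$. So $f$ has bounded second and third derivatives, and both assumptions hold. Every $y\ge2w(x)$ solves the LL problem.

On the open set $U=\{x^{(1)}+y>-1,\ y<w(x)\}$ we have $F=\frac12y^2+y+x^{(1)}$ and $f=-y$. Run (1)–(2) with these two formulas from $x_0=(R,R)$, $y_0=0$. With $\theta_k=\sum_{j<k}\alpha_j\asymp k^{1-11p}$, we get
$$
x_k=(R-\theta_k,R),\qquad y_k^*=\mu_k^{-1}-2,\qquad y_{k+1}=y_k-\bar\beta\mu_k(y_k-y_k^*).
$$
Since $y^*_{k+1}-y_k^*=O(\mu_k)$, induction gives $y_k=\mu_k^{-1}+O(1)$, independently of $R$.

Take $1/12<p<2/23$, so that $\theta_k=o(k^p)$ and $k^p=o(\theta_k^2)$. Note that $w(x_k)\ge(R^2+\theta_k^2)/3$. For large $R$, the points $(x_k,y_k)$, $(x_k,y_{k+1})$ and $(x_k,y_k^*)$ therefore lie in $U$ for all $k$. The computed run is then the true run, and $g_k=(1,0)$ for all $k$. Such a starting point exists however small $\bar\alpha,\bar\eta,\bar\mu$ are.

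## 3 Theoretical Investigation

We treat the merely convex case first. All proofs are in the Supplemental Material that follows the references.

### 3.1 Results for a Merely Convex LL Objective

Measure the tracking error and the size of the hypergradient by
$$
e_k=\frac{\|y_k-y_k^*\|}{\mu_k^2}+\|v_k-v_k^*\|,\qquad h_k=\|g_k\|+\tau_k,\qquad \tau_k=(k+1)^{10p-1}.\tag{3}
$$
The term $\tau_k$ accounts for the change of $\mu_k$. It is harmless, because
$$
\sum_k\alpha_k\tau_k^2=\bar\alpha\bar\mu^{11}\sum_k(k+1)^{9p-2}<\infty.\tag{4}
$$
The following pointwise bound replaces the Lyapunov inequality of [1, Proposition 3.1].

**Proposition 3.1.** *Let Assumptions 2.1 and 2.2 hold, and let a run of (1)–(2) satisfy (B). There is a constant $C$ such that, for all $k$,*
$$
e_k+\|d_k-g_k\|\le C\mu_k^3h_k.
$$

So the UL update is a gradient step with relative error $O(\mu_k^3)$, up to the term $\tau_k$. This gives the main theorem.

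**Theorem 3.1.** *Under the hypotheses of Proposition 3.1, for each $K\ge2$ there is an index $k\in[K/2,K]$ at which*
$$
\|\nabla\varphi_{\mu_k}(x_k)\|^2=O\Big(\frac{\ln K}{K^{1-11p}}\Big)\qquad\text{and}\qquad\|y_k-y^*_{\mu_k}(x_k)\|^2=O\Big(\frac{\ln K}{K^{1-p}}\Big).
$$
*In particular, these bounds hold for the minima over $0\le k\le K$.*

The implied constants depend on the problem, the parameters, the starting point and the bound in (B), but not on $K$.

Next put $\mathrm{KKT}(x,y,v)=\|\nabla\mathcal L(x,y,v)\|^2$. The Linear Independence Constraint Qualification (LICQ) holds at $z$ if the Jacobian of $\nabla_yf$ with respect to $z$ has rank $m$ there.

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold. Suppose that a run of (1)–(2) has bounded $(x_k,y_k)$ and that LICQ holds at each of its limit points. Then*
$$
\min_{0\le k\le K}\mathrm{KKT}(x_k,y_k,v_k)=O\Big(\frac1{K^{1-11p}}+\frac1{K^{2p}}\Big),
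$$
*and every limit point of $(x_k,y_k)$ is a KKT point.*

### 3.2 The Case of a Strongly Convex LL Objective

No aggregation is needed here, and the same comparison works with constant rates. Let $\varphi$ denote $\varphi_\mu$ at $\mu=0$, and let $L_f$ be a Lipschitz constant of $\nabla_yf$ in $y$.

**Theorem 3.3.** *Let Assumption 2.1 hold, and let $f(x,\cdot)$ be $\sigma_f$-strongly convex for all $x$. Run (1) with $\mu_k=0$ and constant stepsizes $\bar\alpha>0$ and $\bar\beta,\bar\eta\in(0,1/L_f]$. If $\bar\alpha$ is small enough in terms of the other data and the starting point, then*
$$
\min_{0\le k\le K}\|\nabla\varphi(x_k)\|^2=O(1/K).
$$

## 4 Conclusion

The tracking error of BAGDC relaxes faster than its hypergradient can change. A linear comparison turns this fact into a pointwise bound on the error of the search direction. The three convergence theorems of [1] then follow by the methods used for inexact gradient descent.

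# Supplemental Material

## A Proofs of Proposition 3.1 and Theorem 3.1

In Sections A and B, $k$ is sufficiently large and $\mu=\mu_k$. The positive constants $C,c$, and those in $O(\cdot)$, are independent of $k$ and may change between lines. Put $\sigma=\lambda\sigma_F$, so that $\nabla^2_{yy}\psi_k\succeq\sigma\mu I$ everywhere. Define
$$
\Delta_k=\mu_k-\mu_{k+1},\qquad\delta_k=\|x_{k+1}-x_k\|+\Delta_k.
$$
The schedule and the definition of $\psi_k$ give
$$
\frac{\Delta_k}{\mu}\le\frac1{k+1}\le C\mu^{11},\qquad\Delta_k\le C\alpha_k\tau_k,\tag{5}
$$
$$
(1-\mu_{k+1})\psi_k-(1-\mu_k)\psi_{k+1}=\lambda\Delta_kF.\tag{6}
$$

### A.1 One Expansion

Let $\mathcal L_k(z,v)=F(z)-v^\top\nabla_y\psi_k(z)$. Then $\nabla_z\mathcal L_k=\nabla F-J_kv$, where $J_k$ stacks $\nabla^2_{xy}\psi_k$ above $\nabla^2_{yy}\psi_k$. The matrix $J_k(z)$ is bounded and Lipschitz in $z$, uniformly in $k$. Implicit differentiation of $\nabla_y\psi_k(x,y^*_\mu(x))=0$ gives
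$$
\nabla_z\mathcal L_k(z_k^*,v_k^*)=(g_k,0).\tag{7}
$$
By (B), $\|v_k^*\|\le C/\mu$, so $\nabla_z\mathcal L_k(\cdot,v_k^*)$ is $(C/\mu)$-Lipschitz. Since $\mathcal L_k$ is affine in $v$, we have, uniformly in $z$ and $v$,
$$
\nabla_z\mathcal L_k(z,v)=(g_k,0)-J_k(z)(v-v_k^*)+O\big(\|z-z_k^*\|/\mu\big).\tag{8}
$$

**At the next exact point.** By (6) and (B), $\nabla_y\psi_k(z^*_{k+1})=O(\Delta_k)$. Hence $\nabla_y\psi_k(x_k,y^*_{k+1})=O(\delta_k)$, and strong convexity gives
$$
\|z^*_{k+1}-z^*_k\|\le C\delta_k/\mu.\tag{9}
$$
Evaluate (8) at $(z^*_{k+1},v^*_{k+1})$. Its left side is $(g_{k+1},0)+O(\Delta_k/\mu)$, by (7) at step $k+1$ and $J_{k+1}-J_k=O(\Delta_k)$. Thus
$$
(g_{k+1}-g_k,0)+J_k(z^*_{k+1})(v^*_{k+1}-v^*_k)=O(\delta_k/\mu^2).
$$
Reading first the $y$-rows and then the $x$-rows yields
$$
\|v^*_{k+1}-v^*_k\|+\|g_{k+1}-g_k\|\le C\delta_k/\mu^3.\tag{10}
$$

**At the iterates.** Put $a_k=\|y_k-y_k^*\|$. We have $y_{k+1}-y_k^*=(I-\bar\beta H)(y_k-y_k^*)$, where $H$ is an average of $\nabla^2_{yy}\psi_k$ along a segment. So
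$$
\|y_{k+1}-y_k^*\|\le(1-\bar\beta\sigma\mu)a_k.\tag{11}
$$
The dual update is $v_{k+1}=v_k+\eta_k\nabla_y\mathcal L_k(x_k,y_{k+1},v_k)$. Since $\eta_k\to0$, we have $\|I-\eta_k\nabla^2_{yy}\psi_k\|\le1-\eta_k\sigma\mu$. The $y$-rows of (8) therefore give
$$
\|v_{k+1}-v_k^*\|\le(1-\bar\eta\sigma\mu^5)\|v_k-v_k^*\|+C\mu^3a_k.\tag{12}
$$
Also $d_k=\nabla_x\mathcal L_k(x_k,y_k,v_{k+1})+O(a_k)$, because $\|y_{k+1}-y_k\|\le2a_k$. The $x$-rows of (8), together with (12), give
$$
\|d_k-g_k\|\le Ce_k.\tag{13}
$$
Add $\mu^{-2}$ times (11) to (12). The gain $\bar\beta\sigma a_k/\mu$ dominates $C\mu^3a_k$, so the sum is at most $(1-\bar\eta\sigma\mu^5)e_k$. Move to the new exact point by (9) and (10). Changing the weight from $\mu_k^{-2}$ to $\mu_{k+1}^{-2}$ costs only a factor $1+O(\mu^{11})$, by (5). Hence
$$
e_{k+1}\le(1-c\mu^5)e_k+C\delta_k/\mu^3.\tag{14}
$$

### A.2 One Comparison: Proof of Proposition 3.1

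Put $t_k=\mu_k^3h_k$. By (5) and (13),
$$
\delta_k\le C\alpha_k(h_k+e_k),\qquad\text{so}\qquad\delta_k/\mu^3\le C\mu^5t_k+C\mu^8e_k.\tag{15}
$$
Insert this into (14), where the term $C\mu^8e_k$ is absorbed by the contraction. Insert it also into the bound (10) on $\|g_{k+1}-g_k\|$, and note that $\mu_k^3$ and $\tau_k$ change by factors $1+O(1/k)=1+O(\mu^{11})$ per step. We obtain a fixed $A>0$ such that
$$
e_{k+1}\le(1-2\rho_k)e_k+A\rho_kt_k,\qquad t_{k+1}\ge t_k-\varepsilon_k(e_k+At_k),\tag{16}
$$
with $\rho_k=c\mu^5$ and $\varepsilon_k=C\mu^8$.

Now subtract. For $u_k=e_k-2At_k$,
$$
u_{k+1}\le(1-\rho_k)u_k-(\rho_k-2A\varepsilon_k)(e_k+At_k)\le(1-\rho_k)u_k,\tag{17}
$$
because $\varepsilon_k=o(\rho_k)$. Therefore $u_k\le C\exp(-ck^{1-5p})$. This bound is $O(t_k)$, since $t_k\ge\mu_k^3\tau_k$ and $\mu_k^3\tau_k$ decays only polynomially. So $e_k\le Ct_k$, and (13) gives the same bound for $\|d_k-g_k\|$. As $t_k>0$, enlarging $C$ covers the finitely many small $k$. ∎

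### A.3 Descent: Proof of Theorem 3.1

The function $\mathcal L_k(\cdot,v_k^*)$ equals $\varphi_k$ at $z_k^*$. It equals $\varphi_{k+1}+O(\|v_k^*\|\Delta_k)$ at $z^*_{k+1}$, since $\nabla_y\psi_k(z^*_{k+1})=O(\Delta_k)$. Taylor's inequality with (7) and (9) gives
$$
\varphi_{k+1}\le\varphi_k-\alpha_k\langle g_k,d_k\rangle+C\delta_k^2/\mu^3+C\|v_k^*\|\Delta_k.
$$
By Proposition 3.1 and (15), $\langle g_k,d_k\rangle\ge\|g_k\|^2-C\mu^3h_k^2$ and $\delta_k\le C\alpha_kh_k$. Moreover, $\|g_k\|^2\ge\frac12h_k^2-\tau_k^2$. Since $\mu^3$ and $\alpha_k/\mu^3$ tend to zero,
$$
\varphi_{k+1}\le\varphi_k-\tfrac14\alpha_kh_k^2+\alpha_k\tau_k^2+C\|v_k^*\|\Delta_k.\tag{18}
$$
The last term is $O(1/k)$ by (5). Summing, and using (4) and the lower bound on $F$, we get
$$
\sum_{k\le K}\alpha_kh_k^2=O(\ln K).
$$
At least $K/2$ indices lie in $[K/2,K]$, and each has $\alpha_k\ge\alpha_K$. So one of them satisfies $h_k^2=O(K^{11p-1}\ln K)$. At that index,
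$$
\|g_k\|\le h_k,\qquad\|y_k-y_k^*\|\le\mu_k^2e_k\le C\mu_k^5h_k\le CK^{-5p}h_k.
$$
Squaring gives both rates. ∎

## B Proof of Theorem 3.2

**Lemma B.1.** *Let Assumptions 2.1 and 2.2 hold. If $\nabla F(x_k,y_{k+1})$ is bounded along a run of (1)–(2), then $\|y_k-y_k^*\|=O(\mu_k)$ and (B) holds. This applies in particular when $(x_k,y_k)$ is bounded.*

*Proof.* The dual update gives $\|v_{k+1}\|\le(1-\eta_k\sigma\mu)\|v_k\|+C\eta_k$. Since $1/\mu_k$ increases, induction gives $\|v_k\|\le C/\mu_k$. Hence $\delta_k\le C\mu^{10}$.

Put $r_k=\nabla_y\psi_k(x_k,y_k)$. Then $\nabla_y\psi_k(x_k,y_{k+1})=(I-\bar\beta H)r_k$ for an averaged Hessian $H$. By (6),
$$
\|r_{k+1}\|\le(1+2\Delta_k)(1-\bar\beta\sigma\mu)\|r_k\|+C\delta_k.
$$
By (5), the ratio $q_k=\|r_k\|/\mu_k^2$ satisfies $q_{k+1}\le(1-c\mu)q_k+C\mu^8$, so it is bounded. Strong convexity gives $\|y_k-y_k^*\|\le\|r_k\|/(\sigma\mu)=O(\mu)$. Inequality (11) does not use (B), and it shows that $y_{k+1}-y_k^*$ is bounded too. Since $\nabla F$ is Lipschitz, (B) follows. ∎

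We now prove the theorem. Write $z_k=(x_k,y_k)$. By Lemma B.1, Section A applies and $z_k-z_k^*\to0$.

**Summability.** By LICQ and compactness, the least singular value of $J_k(z_k^*)$ is bounded away from zero for large $k$. So (7) gives $\|v_k^*\|\le C(1+h_k)$. By (5), the last term of (18) is at most
$$
C\Delta_k+C\alpha_k\tau_kh_k\le C\Delta_k+\tfrac18\alpha_kh_k^2+C\alpha_k\tau_k^2.
$$
Thus $\varphi_{k+1}\le\varphi_k-\frac18\alpha_kh_k^2$ up to summable terms. It follows that $\varphi_k$ converges and $\sum_k\alpha_kh_k^2<\infty$.

**The rate.** Consider the indices with $h_k\le1$. Along them $v_k^*$ is bounded, and so is $v_k$ by Proposition 3.1. Equation (8) and $\nabla_y\psi_k(z_k)=O(a_k)$ give $\nabla\mathcal L_k(z_k,v_k)=O(h_k)$. On bounded sets, $\nabla\mathcal L-\nabla\mathcal L_k=O(\mu)$. Hence
$$
h_k\le1\quad\Longrightarrow\quad\|v_k\|\le C\ \text{ and }\ \|\nabla\mathcal L(z_k,v_k)\|\le C(h_k+\mu_k).\tag{19}
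$$
By summability, some $k\in[K/2,K]$ has $h_k^2=O(K^{11p-1})$. For large $K$, (19) applies at this index and gives the rate.

**Limit points.** Let $z_{k_j}\to(\bar x,\bar y)$. Since $z^*_{k_j}$ has the same limit, $\nabla_yf(\bar x,\bar y)=0$. The tails $T_j=\sum_{k\ge k_j}\alpha_kh_k^2$ are positive and tend to zero. Let $l_j\ge k_j$ be the first index with $h_{l_j}\le\sqrt{T_j}$. It exists because $\sum_k\alpha_k=\infty$. Then
$$
\|x_{l_j}-x_{k_j}\|\le C\sum_{k_j\le k<l_j}\alpha_kh_k\le C\sqrt{T_j}\to0.
$$
By (19), a subsequence of $(z_{l_j},v_{l_j})$ converges to a zero $(\bar x,\tilde y,\tilde v)$ of $\nabla\mathcal L$. It remains to show that $\tilde y=\bar y$.

Both points minimize the convex function $f(\bar x,\cdot)$, so its gradient vanishes on the segment between them. Therefore $\nabla^2_{yy}f(\bar x,\tilde y)(\bar y-\tilde y)=0$, and
$$
\langle\nabla_yF(\bar x,\tilde y),\bar y-\tilde y\rangle=\langle\tilde v,\nabla^2_{yy}f(\bar x,\tilde y)(\bar y-\tilde y)\rangle=0.
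$$
Strong convexity now gives $F(\bar x,\bar y)\ge F(\bar x,\tilde y)+\frac{\sigma_F}2\|\bar y-\tilde y\|^2$. Both values of $F$ equal $\lim_k\varphi_k$, so $\bar y=\tilde y$. ∎

## C Proof of Theorem 3.3

Here $\Delta_k=0$ and $\varphi_k=\varphi(x_k)$. All indices $k\ge0$ are allowed, and constants are independent of both $k$ and $\bar\alpha\le1$. We show by induction that $\varphi_k\le\varphi(x_0)+1$.

Suppose this holds up to step $k$. If $L_F$ is a Lipschitz constant of $\nabla F$, then $\|\nabla F\|^2\le2L_F(F-\inf F)$. So $\|v_j^*\|\le C$ for all $j\le k$. Consequently (8), (9) and (10) hold at these steps with their powers of $\mu$ deleted. No bound on $v_{j+1}^*$ is needed for this, since $J_{j+1}=J_j$.

In (11) and (12), the contraction factors become $1-\bar\beta\sigma_f$ and $1-\bar\eta\sigma_f$, and the coupling term becomes $Ca_j$. Redefine $e_j=Wa_j+\|v_j-v_j^*\|$, with a constant $W\ge1$ so large that $\frac12W\bar\beta\sigma_fa_j$ absorbs that term. Then (13) and (14) become
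$$
\|d_j-g_j\|\le Ce_j,\qquad e_{j+1}\le(1-c)e_j+C\delta_j,\qquad\text{with }\ \delta_j\le C\bar\alpha(\|g_j\|+e_j).
$$
For small $\bar\alpha$, these bounds and (10) give (16) with $t_j=\bar\alpha\|g_j\|$, a constant $\rho_j=\rho\in(0,1/2)$ and $\varepsilon_j=C\bar\alpha$. Decreasing $\bar\alpha$ so that $2A\varepsilon_j\le\rho$, we obtain from (17)
$$
e_j\le2A\bar\alpha\|g_j\|+(1-\rho)^je_0\qquad(j\le k).
$$
Taylor's inequality, as in Section A.3, then gives for small $\bar\alpha$
$$
\varphi_{j+1}\le\varphi_j-\bar\alpha\langle g_j,d_j\rangle+C\delta_j^2\le\varphi_j-\tfrac12\bar\alpha\|g_j\|^2+C\bar\alpha(1-\rho)^{2j}e_0^2.
$$
Summing over $j\le k$,
$$
\varphi_{k+1}+\tfrac12\bar\alpha\sum_{j\le k}\|g_j\|^2\le\varphi(x_0)+C\bar\alpha e_0^2/\rho\le\varphi(x_0)+1,
$$
again for small $\bar\alpha$. None of the restrictions on $\bar\alpha$ depends on $k$, so the induction closes. Since $F$ is bounded below, $\sum_j\|g_j\|^2<\infty$, which gives the rate. ∎
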